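# Exponential Lower Bounds for Long-Horizon Planning in POMDPs of Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that a POMDP can be solved approximately in time exponential only in the rank of its multiplicity automaton. At constant rank their running time is polynomial in the effective horizon $H=1/(1-\gamma)$. For fully observable problems, time polynomial in $\log H$ suffices. We prove, with no complexity assumption, that no such algorithm exists at rank two.

When the discount factor is written in binary, approximating the optimal value within additive error $1$ is EXP-complete for POMDPs with two states, three observations, rewards in $\{0,1\}$ and a fixed number of actions. Such an instance is a constant-length list of rational numbers, and every deterministic algorithm needs time $H^{\Omega(1)}$ in the worst case.

For predictive state representations of rank four, given as multiplicity automata, it is EXP-complete even to tell whether the normalized value is close to $0$ or close to $1$. Finally, under the Exponential Time Hypothesis, logarithmic rank does not make explicit POMDPs tractable, even at polynomial horizon and constant normalized error.

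## 1 Introduction

A discounted Markov Decision Process (MDP) can be solved by linear programming in time polynomial in its description. In particular, the effective horizon $H=1/(1-\gamma)$ enters only through its logarithm. Planning in Partially Observable MDPs (POMDPs) is much harder, and a long line of work looks for structure that makes it tractable.

Even-Dar, Kakade and Mansour [2005] proposed the *rank* as such a structure. This is the size of the smallest multiplicity automaton that generates the observation probabilities, or equivalently the dimension of the predictive state representation (PSR) of Littman et al. [2001]. Their algorithm finds an $\epsilon$-optimal policy at rank $r$ in time $(rH/\epsilon)^{O(r)}$ times a polynomial. At constant rank this bound is only pseudo-polynomial, like the bound for value iteration. It leaves open whether problems of constant rank are really easy, as MDPs are.

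Our first contribution is a negative answer at the smallest nontrivial rank. With $\gamma$ in binary, approximating the optimal value of a *two-state* POMDP is EXP-complete (Theorem 5.1). The numbers of actions and observations are fixed, and the permitted additive error can be $H^{1-1/k}$ for any fixed $k\ge1$. Thus two-state POMDPs are as hard as arbitrary POMDPs, up to polynomial-time reductions. By the time hierarchy theorem, a power of $H$ in the running time cannot be avoided. The same instances give hardness for average reward and for finite horizons written in binary.

Our second contribution concerns crude approximation. Values lie in $[0,H]$, so one might settle for error $H/3$. For PSRs of rank four, this is still EXP-complete (Theorem 6.1). These PSRs are given directly as automata, and are not presented as finite POMDPs. We do not settle the complexity of error $H/3$ for POMDPs with a fixed number of states. For explicit POMDPs with many states and error $H/3$, we show that the exponent must grow linearly with the rank under the Exponential Time Hypothesis (Theorem 7.1).

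The classical hardness results let the number of states grow. They include PSPACE-hardness for finite horizons (Papadimitriou and Tsitsiklis [1987]) and hardness of approximation (Lusena et al. [2001]). They also include EXP-completeness for propositionally described MDPs (Littman [1997]) and for exactly optimal actions in MDPs with a binary finite horizon (Balaji et al. [2019]). Undiscounted problems are undecidable (Madani et al. [2003]). Threshold questions remain undecidable for probabilistic automata of fixed dimension (Blondel and Canterini [2003]), and seven states suffice (Rote [2024]). These results do not determine the cost of approximating a discounted value, which is always computable. We know of no earlier unconditional lower bound for that problem with a bounded number of states.

There are three difficulties in proving one.

First, nature in a POMDP is random rather than adversarial. If the opponent in a game of exponential length is replaced by coins, a losing strategy may lose only with doubly exponentially small probability. The interactive proofs of Goldwasser et al. [2015] provide a usable gap.

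Second, a two-state POMDP has no room for a program counter, and every action is always available. We encode the whole computation in one running sum, and use rare random audits to make illegal moves risky.

Third, we must penalize any deviation of this sum from a target, although rewards are linear in the belief. We use linear rewards that telescope to a quadratic penalty.

The paper is organized as follows. Section 2 gives the model and the upper bound. Section 3 shows that a game with a fixed number of dice is EXP-hard. Section 4 studies processes that follow this game approximately. Sections 5 and 6 build such processes with two states and with rank four. Section 7 treats growing rank.

## 2 Model

### 2.1 POMDPs and Multiplicity Automata

A POMDP consists of:

- Finite sets of states $S$ and actions $A$, and an initial distribution on $S$.
- A finite set of signals $\Omega\subseteq O\times R$. A signal is an observation together with a reward in $R\subseteq[0,1]$.
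- Signal probabilities $OB(\omega\mid s,a)$ and transition probabilities $P(s,a,s')$. Given $s$ and $a$, the signal and the next state are independent.

A *history* is a sequence of action-signal pairs, and a policy maps histories to distributions on actions. The optimal value $V^*$ is the largest expected discounted sum of rewards, with discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, so $0\le V^*\le H$.

For a history $h$, let $f(h)$ be the probability of its signals given its actions. Then $f\ge0$, $f$ equals $1$ on the empty history, and

$$\sum_\omega f(h\,a\,\omega)=f(h). \tag{1}$$

A *multiplicity automaton* of size $r$ consists of a row vector $\iota$, matrices $\mu_{a,\omega}$ of size $r\times r$, and a column vector $e$. It computes $f(h)=\iota\mu_he$, where $\mu_h$ is the product of the matrices along $h$. We call it a *PSR* if $f$ has the three properties above. The *rank* of $f$ is the least size of an automaton that computes it. A POMDP is a PSR of size $|S|$, with $\mu_{a,\omega}(s,s')=OB(\omega\mid s,a)P(s,a,s')$ and $e$ the all-ones vector.

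All input numbers, including $\gamma$, are rationals written in binary, and $L$ denotes the input length. *Approximating $V^*$ within $\epsilon$* refers to the following promise problem: given the model and a rational $v$, distinguish $V^*>v+\epsilon$ from $V^*<v-\epsilon$. An automaton given as input is promised to be a PSR.

### 2.2 A Grid Based Upper Bound

The algorithm of Even-Dar et al. [2005] uses the hidden states to choose its basis. We need an upper bound that uses only the automaton, so we apply their idea to the value vectors of Smallwood and Sondik [1973].

We use the following result of Awerbuch and Kleinberg [2004]. From a finite set of rational vectors, one can select in polynomial time a basis of its span in which every member of the set has coordinates in $[-2,2]$.

**Theorem 2.1** *Given a PSR of size $r$ and $0<\epsilon\le1$, one can compute $V^*$ within $\epsilon$ in time $\mathrm{poly}(L)\,(2r|\Omega|H/\epsilon)^{O(r)}$. In particular, approximating $V^*$ is in EXP.*

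**Proof:** Let $T=\lceil H\ln(2H/\epsilon)\rceil$ and $\delta=\epsilon/(2T(|\Omega|+1)rH)$. To *prune* a set of vectors, select a basis as above and keep one vector from each nonempty grid cell of side $\delta$.

Let $\Gamma_0=\{0\}$. To build $\Gamma_{t+1}$, form for each action $a$ the Minkowski sum over $\omega$ of the sets

$$\{\mu_{a,\omega}(R_\omega e+\gamma\alpha):\alpha\in\Gamma_t\},$$

where $R_\omega$ is the reward in $\omega$. Prune after each summand, take the union over $a$, and prune again.

For every vector $\alpha$ that arises, $\iota\mu_h\alpha$ is $f(h)$ times part of the expected return of some policy after $h$. Hence $0\le\iota\mu_h\alpha\le Hf(h)$. This applies to the basis vectors too, so one pruning changes the best value at $h$ by at most $r\delta Hf(h)$.

By (1) and induction, the best vector in $\Gamma_t$ loses at most $t(|\Omega|+1)r\delta Hf(h)$ against the optimal $t$-step policy after $h$. At the empty history and $t=T$ this is $\epsilon/2$. Truncation costs at most another $\epsilon/2$. Pruned sets have at most $(4/\delta+1)^r$ members, whose entries have $T\cdot\mathrm{poly}(L)$ bits. □

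## 3 A Game with Dice

**Definition 3.1** *A dice game has an integer target $Z$, positive probabilities $p_1,p_2,p_3$ summing to one, and $K$ dice. Die $j$ shows face $o$ with probability $p_o$, and this face carries an integer $c_{j,o}\in[1,Z]$. Starting from $0$, the player repeatedly chooses a die, rolls it, and adds the number shown. The player wins if the sum ever equals $Z$.*

Call the game *winnable* if some strategy wins on every sequence of faces. Call it *risky* if every strategy loses with probability at least $1/Z^2$.

The game is a stochastic relative of countdown games (Jurdziński et al. [2008]) and of robot games on the line (Arul and Reichert [2013]). Both are EXP-complete against an adversary. We need, in addition, a fixed number of moves and a losing probability that is inverse polynomial in $Z$.

Fix an EXP-complete language $\mathcal L$ that is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. Such a language exists by padding and the time hierarchy theorem.

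**Theorem 3.1** *There are a constant $K$ and a polynomial-time map from strings $w$ to dice games with $K$ dice, with the following properties. All numbers have $O(|w|)$ bits. The game is winnable if $w\in\mathcal L$, and risky otherwise. The target $Z$ can be taken larger than any prescribed constant.*

### 3.1 From Computations to Tokens

We use the following result. Its verifier reads each coin and each bit sent by the prover only once.

**Theorem 3.2** *(Goldwasser, Kalai and Rothblum [2015]) Every language in P has a public-coin interactive proof, with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space.*

A *net* has $d$ places, an initial marking $u\in\mathbb N^d$, and finitely many transitions. Transition $j$ has an input $\mathrm{in}_j\in\mathbb N^d$, and is *enabled* at marking $v$ if $v\ge\mathrm{in}_j$ in every coordinate. Firing an ordinary transition subtracts its input and adds one of two outputs in $\mathbb N^d$, chosen by a fair coin. Firing an *accepting* transition subtracts its input and ends the play. The player chooses which enabled transition to fire.

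**Lemma 3.3** *From $w$ one can compute in polynomial time an integer $U=2^{O(|w|)}$ and a net whose numbers of places and transitions do not depend on $w$. All entries of its vectors are at most $U$, and every reachable marking has at most $3U+1$ tokens. If $w\in\mathcal L$, some strategy surely accepts within $U$ firings. Otherwise, every strategy accepts with probability at most $1/2$.*

**Proof:** Pad $w$ to length $2^{O(|w|)}$, so that the padded language is in P, and apply Theorem 3.2. A position in the padded input takes $O(|w|)$ bits. We obtain a fixed Turing machine, with coin steps and choice steps for the prover, that uses space $O(|w|)$ and time $2^{O(|w|)}$.

Simulate it by a fixed program with three counters in the standard way (Minsky [1967]). Two counters hold the two halves of the tape as integers, and the third is used for multiplication and division by a constant. The instructions are increment, branch on zero or else decrement, choice, coin, accept and reject. Choose $U=2^{O(|w|)}$ so that the counters stay below $U$ and every run halts within $U$ instructions.

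The net has one place for each program line, with a single token on the current line. For each counter it has two places $C$ and $\bar C$, holding the value of the counter and $U$ minus that value. Complementary places of this kind go back to Lipton [1976].

Every ordinary transition moves the line token. An increment also moves a token from $\bar C$ to $C$, and a decrement moves one back. The zero branch takes $U$ tokens from $\bar C$ and returns them. A choice line has two transitions, and a coin line has one transition with two different outputs. All other ordinary transitions have two equal outputs. An accept line has an accepting transition, and a reject line has no transition. The plays of the net are exactly the runs of the program. □

### 3.2 Removing the Rules

In a net, a transition that is not enabled cannot be fired. We now allow every move at every time.

Let $N=4U+1$, $q=1/(4N)$, and $(p_1,p_2,p_3)=(q,\frac{1-q}2,\frac{1-q}2)$. A position is a pair $(v,m)\in\mathbb Z^d\times\mathbb Z$, where $m$ counts *stamps*. Play starts at $(u,0)$. Every move rolls a face, and there are four kinds of move.

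- *Fire an ordinary transition $j$.* Subtract $\mathrm{in}_j$ from $v$. On face $2$ or $3$, add the corresponding output. On face $1$, which is an audit, add no output and increase $m$ by one.
- *Fire an accepting transition $j$.* Subtract $\mathrm{in}_j$ and increase $m$ by one.
- *Discard from place $i$.* Decrease $v_i$ by one.
- *Idle.* Change nothing.

The player wins if the position after exactly $N$ moves is $(0,1)$.

**Lemma 3.4** *If $w\in\mathcal L$, some strategy surely wins. Otherwise, every strategy loses with probability at least $q^2/4$.*

**Proof:** If $w\in\mathcal L$, follow the strategy of Lemma 3.3 until the first stamp. At that time $v\ge0$. Discard the remaining tokens and idle until move $N$.

Suppose $w\notin\mathcal L$. Call a firing of $j$ *proper* if $m=0$ and $v\ge\mathrm{in}_j$ just before it.

We claim that after choosing an improper firing, the player loses with conditional probability at least $q^2$. With probability at least $q$ the firing produces a stamp. If $m$ was already positive, the game is now lost, since $m$ never decreases. Otherwise, now $m=1$ and $v$ has a negative coordinate. Discarding and idling cannot repair this, so the player must fire again or lose. The next firing produces a second stamp with probability at least $q$. This proves the claim.

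Next consider winning with no improper firing. Face $1$ appears among the $N$ moves with probability at most $Nq=1/4$. Condition on its not appearing, so that the faces are independent fair coins. Winning then requires a proper accepting firing. Discards only lower $v$, so the firings before the first improper one form a legal play of the net. By Lemma 3.3 they accept with probability at most $1/2$.

Hence, with probability at least $1/4$, the player either makes an improper firing or loses without one. Applying the claim to the first improper firing gives the bound. □

**Proof of Theorem 3.1:** Each face of each move adds a vector in $\mathbb Z^{d+1}$ with entries of absolute value at most $U$. The player needs $N$ such vectors to sum to $z^*=(-u,1)$.

Let $B=(N+1)U+1$, and encode a vector by $\langle z\rangle=\sum_{i=0}^dB^iz_i$. A nonzero integer vector whose entries have absolute value below $B$ has a nonzero code. So a sum of $N$ faces equals $z^*$ exactly when the codes agree.

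The codes of the faces and of $z^*$ have absolute value at most $D=B^{d+1}$. Let $G=(N+3)D$. Turn each move into a die, write $G+\langle z\rangle$ on the face that adds $z$, and let $Z=NG+\langle z^*\rangle$. Since

$$(N-1)(G+D)<NG-D\qquad\text{and}\qquad (N+1)(G-D)>NG+D,$$

the sum can equal $Z$ only after exactly $N$ rolls. The two games are therefore equivalent.

All faces lie in $[1,Z]$, and $Z\ge8N$ gives $q^2/4\ge1/Z^2$. Since $d$ is constant, $Z=U^{O(1)}$. Increasing $U$ makes $Z$ as large as required. □

## 4 Tracking the Game

Our models will keep the running sum only approximately. In this section we show that this is enough.

Fix a dice game and an integer $Y\ge4Z$, and let $\eta=1/(12Y)$. Consider a controlled process whose actions are the dice and one more action, *reset*.

**Definition 4.1** *The process tracks the game if every history has a position $y\in\mathbb R\cup\{\infty\}$ such that the following hold whenever $|y|\le Y$.*

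1. *After a reset, the position is $0$ or $\infty$.*
2. *After die $j$, for each face $o$, with probability at least $(1-\eta)p_o$ the observation is $o$ and the new position is within $\eta$ of $y+c_{j,o}$.*

*A step is a fault if it starts with $|y|>Y$, or if it is a reset with $|y-Z|\ge1/2$.*

In a winnable game, the *honest policy* plays a winning strategy until the sum of the faces is $Z$, resets, and starts again. In a risky game, no policy can avoid faults.

**Lemma 4.1** *Suppose a process tracks a risky game. For every policy and after every history, the next $6Y$ steps contain a fault with probability at least $1/(2Z^2)$.*

**Proof:** Let $\Lambda(z)$ be the least probability of losing the dice game from the sum $z$. Then $\Lambda(0)\ge1/Z^2$ and $\Lambda(Z)=0$. Moreover, $\Lambda(z)\le\sum_op_o\Lambda(z+c_{j,o})$ for all $z$ and $j$.

For an integer $z\ge0$, let $n(z)=\max(0,Y+1-z)$. We claim that from a position with $|y-z|\le z\eta$, a fault occurs within $n(z)+1$ steps with probability at least $(1-\eta)^{n(z)}\Lambda(z)$.

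The proof is by induction on $n(z)$. If $z\ge Y+1$, then $y>Y$ and the current step is a fault. So assume $z\le Y$ and $|y|\le Y$, and condition on the current action.

- Suppose it is a reset. If $z=Z$, there is nothing to prove. Otherwise $|y-Z|\ge1-Y\eta\ge1/2$, and the step is a fault.
- Suppose it is die $j$. For each $o$, with probability at least $(1-\eta)p_o$ we observe $o$ and reach a position within $(z+1)\eta\le(z+c_{j,o})\eta$ of $z+c_{j,o}$. The induction hypothesis and the inequality for $\Lambda$ give the claim.

Now start from any history. While $|y|\le Y$, each roll increases $y$ by at least $1/2$ with conditional probability at least $1-\eta$. So with probability at least $(1-\eta)^{4Y+1}$, the first $4Y+2$ steps contain a fault or a reset. After a reset that is not a fault, either the position is $\infty$ and the next step is a fault, or the claim applies with $z=0$.

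Altogether we have used at most $5Y+4\le6Y$ steps. The probability of a fault is at least $(1-\eta)^{5Y+2}\Lambda(0)\ge1/(2Z^2)$. □

## 5 Two States

We can now state the main theorem. Here $K$ is the constant of Theorem 3.1.

**Theorem 5.1** *Fix an integer $k\ge1$. Consider POMDPs with two states, $K+1$ actions, three observations, rewards in $\{0,1\}$, and $\gamma$ written in binary. Approximating $V^*$ within $H^{1-1/k}$ is EXP-complete. Moreover, there is $c>0$, depending on $k$, such that no deterministic algorithm solves this problem in time $H^c\,\mathrm{poly}(L)$, or in time $O(2^{cL})$. This holds even when all transition and signal probabilities are positive.*

### 5.1 The Construction

Take a dice game from Theorem 3.1. In Subsections 5.1 and 5.2, the constants in $O(\cdot)$ are absolute and $Z$ is sufficiently large. Let

$$Y=Z^5,\qquad \rho=Y^{-3},\qquad \lambda=1-\rho,\qquad \phi=Y^{-4}.$$

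The states are $s=\pm1$, and the initial distribution is uniform. A belief is described by its mean $x\in[-1,1]$, and its *position* is $y=x/\phi$.

For die $j$, let

$$\bar c_j=\sum_op_oc_{j,o},\qquad d_{j,o}=c_{j,o}-\bar c_j,\qquad \sigma_j^2=\sum_op_od_{j,o}^2.$$

For the reset action let $d_{\mathrm{reset},o}=0$. Define the affine functions

$$g_j(y)=-\big(2\lambda\bar c_jy+\bar c_j^2+\lambda^2\sigma_j^2\big),\qquad g_{\mathrm{reset}}(y)=2Zy-Z^2.$$

**Signals.** Action $a$ in state $s$ produces observation $o\in\{1,2,3\}$ and reward $b\in\{0,1\}$ with probability

$$OB(o,b\mid s,a)=\frac{p_o}2\Big(1+s\phi\,d_{a,o}+(2b-1)\,\phi^3g_a(s/\phi)\Big). \tag{2}$$

The bracket is $1+O(\phi Z)$, so these numbers are positive. They sum to one because $\sum_op_od_{a,o}=0$.

**Transitions.** A reset redraws the state uniformly. Die $j$ keeps the state with probability $\lambda$. With probability $\rho$ it redraws the state from the distribution with mean $\bar c_j/Y$.

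Thus the transition supplies the mean of a die, and the evidence in the observation supplies its fluctuation. Since $g_a$ is affine, the expected reward of action $a$ at position $y$ is

$$\tfrac12+\tfrac12\phi^3g_a(y). \tag{3}$$

### 5.2 Analysis of the Construction

Let $y'$ be the position after one step from $y$. Define the *cost* of action $a$ by

$$\mathrm{cost}(y,a)=y^2-E[y'^2]-g_a(y). \tag{4}$$

This is reward shaping in the sense of Ng et al. [1999], with a quadratic potential on beliefs.

**Lemma 5.2** *The POMDP tracks the game. If $|y|\le Y$ and die $j$ shows face $o$, then $y'=y+c_{j,o}+O(Y^{-2})$. At every position,*

$$\mathrm{cost}(y,\mathrm{reset})=(y-Z)^2,\qquad \rho(y^2-1)\le\mathrm{cost}(y,j)\le\rho(3y^2+1).$$

**Proof:** A reset gives $y'=0$, and its cost follows from (4).

Fix die $j$. As a function of $s$, the likelihood (2) is proportional to $\xi_0+s\xi_1$, where

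$$\xi_0=1+O(\phi^3Z^2),\qquad \xi_1=\phi d_{j,o}+O(\phi^2Z).$$

By Bayes' rule, the mean of the current state given the signal is

$$\tilde x=\frac{\xi_0x+\xi_1}{\xi_0+x\xi_1}=x+\frac{(1-x^2)\,\xi_1}{\xi_0+x\xi_1}.$$

So $\tilde y=\tilde x/\phi$ satisfies

$$\tilde y=y+(1-x^2)\,d_{j,o}+O(\phi Z^2), \tag{5}$$

and the transition gives $y'=\lambda\tilde y+\bar c_j$. For $|y|\le Y$ it follows that

$$y'-y-c_{j,o}=O(\rho Y+\phi^2Y^2Z+\phi Z^2)=O(Y^{-2}).$$

Face $o$ has probability $p_o(1+x\phi d_{j,o})\ge(1-\eta)p_o$. Hence the POMDP tracks the game.

Posterior means form a martingale, so $E\tilde y=y$. By (5),

$$\mathrm{Var}(\tilde y)=(1-x^2)^2\sigma_j^2+O(\phi Z^3).$$

Substitute $E[y'^2]=(\lambda y+\bar c_j)^2+\lambda^2\mathrm{Var}(\tilde y)$ into (4). The terms of $g_j$ cancel, leaving

$$\mathrm{cost}(y,j)=(1-\lambda^2)y^2+\lambda^2\big(1-(1-x^2)^2\big)\sigma_j^2+O(\phi Z^3).$$

The first term lies between $\rho y^2$ and $2\rho y^2$. The second lies between $0$ and $2\phi^2Z^2y^2\le\rho y^2$. The third is $O(\rho/Z^2)$, so its absolute value is at most $\rho$. □

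Let $S_n^\pi$ be the expected sum of the first $n$ rewards under policy $\pi$. Put $\Delta=\phi^3\rho Z^2=Z^{-73}$ and $\theta=\frac12-3\Delta$.

**Lemma 5.3** *If the game is winnable, the honest policy has $S_n^\pi\ge n(\theta+\Delta)-1$ for all $n$. If the game is risky, every policy has $S_n^\pi\le n(\theta-\Delta)+1$ for all $n$.*

**Proof:** Let $J_n$ be the expected total cost of the first $n$ steps. The initial position is $0$, so (3) and (4) telescope to

$$S_n^\pi=\frac n2-\frac{\phi^3}2\big(J_n+E[y_n^2]\big),\qquad\text{where } 0\le y_n^2\le\phi^{-2}. \tag{6}$$

The honest policy makes at most $Z$ rolls between resets. By Lemma 5.2, its position is always within $O(Z/Y^2)$ of the sum of the faces. Hence each roll costs at most $\rho(3(Z+1)^2+1)$, and each reset costs $O(Z^2/Y^4)$. Both are at most $4\rho Z^2$, and (6) gives the first claim.

Now let the game be risky. Every step costs at least $-\rho$. A fault costs at least $\rho Y^2-\rho$. For a roll this follows from $|y|>Y$, and for a reset it follows from $(y-Z)^2\ge1/4\ge\rho Y^2$. Applying Lemma 4.1 to consecutive blocks of $6Y$ steps,

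$$J_n\ge\Big(\frac n{6Y}-1\Big)\frac{\rho Y^2}{2Z^2}-n\rho\ge n\rho\Big(\frac{Z^3}{12}-1\Big)-1\ge8n\rho Z^2-1.$$

Substituting in (6) gives the second claim. □

**Proof of Theorem 5.1:** Membership in EXP is Theorem 2.1.

The discounted return of $\pi$ equals $(1-\gamma)\sum_{n\ge1}\gamma^{n-1}S_n^\pi$. By Lemma 5.3, $V^*\ge\theta H+(\Delta H-1)$ if $w\in\mathcal L$, and $V^*\le\theta H-(\Delta H-1)$ otherwise. Choose $H=(4/\Delta)^k$. Then

$$\Delta H-1\ge3H^{1-1/k},$$

so the approximation problem with threshold $\theta H$ decides $\mathcal L$.

The instance consists of a constant number of rationals with $O(|w|)$ bits each. Thus both $L$ and $\log H$ are $O(|w|)$. For small enough $c$, either of the stated running times would decide $\mathcal L$ in time $O(2^{|w|})$, a contradiction. □

### 5.3 Other Criteria and Policies

Lemma 5.3 holds for every horizon, so the choice of criterion is not important. The following is immediate from it.

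**Corollary 5.4** *For the POMDPs of Theorem 5.1, it is EXP-hard to approximate the optimal $n$-step reward within $1$, when $n$ is written in binary. It is also EXP-hard to approximate the optimal long-run average reward within $\epsilon$, when $\epsilon$ is written in binary.*

The hardness also extends from values to actions.

**Corollary 5.5** *For four-state POMDPs with $\gamma$ in binary, it is EXP-hard to output the first action of a deterministic policy whose return is within $1$ of optimal.*

**Proof:** Add a start state, and an absorbing state that pays $1$ with probability $\theta$ at each step. The start state pays nothing. From it, reset leads to the absorbing state, and every die leads to the uniform distribution on $\pm1$. The optimal values of these two options differ by at least $3\gamma>1$, and reset is the better one exactly when $w\notin\mathcal L$. □

One might still hope that good policies have short descriptions, even if they are hard to find. A *circuit controller* is a Boolean circuit that maps its memory bits, the last signal and fresh random bits to an action and new memory bits.

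**Corollary 5.6** *Suppose every POMDP of the class in Theorem 5.1 has a circuit controller of size $\mathrm{poly}(L)$ whose return is within $1$ of optimal. Then $\mathrm{EXP}=\mathrm{PSPACE}$.*

**Proof:** A controller and the POMDP form a Markov chain on $2^{\mathrm{poly}(L)}$ states, whose transition probabilities are computable in polynomial space. Recursive squaring computes the entries of its $t$-th power, for $t\le2^{\mathrm{poly}(L)}$, to polynomially many bits in polynomial space. So we can enumerate the controllers and estimate each return within $1$. If $w\in\mathcal L$, some return is at least $\theta H+2$. Otherwise all returns are at most $\theta H-3$. □

## 6 Rank Four and Constant Normalized Error

The gap in Section 5 is large in absolute terms, but it is a small fraction of $H$. A multiplicity automaton can rotate its state, and we use rotations to make the gap almost as large as possible.

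**Theorem 6.1** *Consider PSRs given by automata of size four, with $K+1$ actions, five signals, rewards in $\{0,1\}$, and $\gamma$ written in binary. It is EXP-complete to distinguish*

$$V^*\ge H-H^{27/28}\qquad\text{from}\qquad V^*\le H^{27/28}$$

*on instances with $H>4^{28}$. For some $c>0$, no deterministic algorithm does so in time $H^c\,\mathrm{poly}(L)$.*

Rotations appear in the probability clock of Jaeger [2000], and as counters with a zero test in the quantum automata of Ambainis and Watrous [2002]. Amplifying a tiny risk by repeating a computation is an idea used by Condon and Lipton [1989].

Take a dice game with $Z\ge1920$, and now let

$$Y=Z^8,\qquad \phi=1/Y,\qquad \rho=1/(16Y^2),\qquad H=Z^{28}.$$

For an integer $c\ge0$, define the rational point on the unit circle

$$\zeta(c)=\frac{1+i\phi c/2}{1-i\phi c/2}.$$

Its angle is $2\arctan(\phi c/2)$, so

$$\phi c-(\phi c)^3/12\le\arg\zeta(c)\le\phi c. \tag{7}$$

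The state of the process is either a point $u$ on the unit circle or *dead*. It starts at $u=1$. A *test against* $u_0$ kills the process with probability $|u-u_0|^2/4$. Otherwise the test emits the signal *pass* and sets $u=1$. The actions are as follows.

- A reset is a test against $\zeta(Z)$.
- Die $j$ performs a test against $1$ with probability $\rho$. With probability $(1-\rho)p_o$, it instead emits $o$ and multiplies $u$ by $\zeta(c_{j,o})$.

The step that kills the process, and every later step, emits the signal *dead* with reward $0$. The other four signals have reward $1$.

**Lemma 6.2** *This process is a PSR of size four with rational entries. It tracks the game, with position $y=\arg(u)/\phi$ for $\arg u\in(-\pi,\pi]$, and $y=\infty$ when dead.*

**Proof:** Represent $u$ by the row vector $(1,\mathrm{Re}\,u,\mathrm{Im}\,u,0)$ and *dead* by $(0,0,0,1)$. Let $e=(1,0,0,1)^\top$. Multiplication by $\zeta(c)$ is linear in these coordinates. So is the killing probability

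$$|u-u_0|^2/4=\big(1-\mathrm{Re}(u\bar u_0)\big)/2.$$

Hence, for each action and signal, the probability of the signal times the next vector is a rational linear function of the current vector. These linear maps are the matrices $\mu_{a,\omega}$.

Suppose $|y|\le Y$. Then $|\arg u|\le1$, so one rotation does not wrap around the circle. By (7), face $o$ of die $j$ adds $c_{j,o}$ to $y$, up to an error of at most $\phi^2Z^3/12\le\eta$. Also $\rho\le\eta$, and a reset leads to position $0$ or $\infty$. □

**Proof of Theorem 6.1:** A test at angular distance $\psi\in[0,\pi]$ kills with probability $\sin^2(\psi/2)$. This lies between $\psi^2/\pi^2$ and $\psi^2/4$.

Suppose the game is winnable. Use the honest policy, starting again after every *pass*. Its angle stays in $[0,\phi Z]$, so a roll kills with probability at most $\rho(\phi Z)^2\le Z^{-30}$. At a reset, (7) shows that both $\arg u$ and $\arg\zeta(Z)$ lie in $[\phi Z-(\phi Z)^3/12,\ \phi Z]$. So a reset kills with probability at most $(\phi Z)^6\le Z^{-30}$. Therefore

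$$V^*\ge\sum_{t\ge0}\gamma^t\big(1-(t+1)Z^{-30}\big)=H-H^2Z^{-30}\ge H-H^{27/28}.$$

Suppose the game is risky, and consider a fault made while the process is alive. If it is a roll, then $|\arg u|>1$, and it kills with probability at least $\rho/\pi^2$. If it is a reset, then $|y-Z|\ge1/2$, so by (7) the angular distance from $u$ to $\zeta(Z)$ is at least $\phi/4$. In both cases the fault kills with probability at least $1/(160Y^2)$.

By Lemma 4.1, applied to the first fault in a block, each block of $6Y$ steps that starts alive ends dead with conditional probability at least $1/(320Z^2Y^2)$. The return is at most the expected lifetime, so

$$V^*\le1920\,Z^2Y^3\le Z^{27}=H^{27/28}.$$

Membership in EXP and the time bound follow as in the proof of Theorem 5.1. □

## 7 Growing Rank

The case singled out by Even-Dar et al. [2005] is an explicit POMDP whose rank is logarithmic in its number of states. We show that this case is hard even when $H$ is polynomial and the error is $H/3$. The proof combines the quadratic penalty with the standard device of splitting the variables of a formula into blocks.

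Unlike the previous results, this one is conditional. The Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi [2001] states that, for some $\delta>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{\delta v})$. In this section we use the general form of a POMDP, in which the signal and the next state have an arbitrary joint distribution.

**Theorem 7.1** *Assume ETH, and consider approximating $V^*$ within $H/3$ for explicit POMDPs. There is $c>0$ such that, for every sufficiently large fixed $r$, no deterministic algorithm does so at rank at most $r$ in time $O((LH)^{cr})$. At rank $O(\log|S|)$, no deterministic algorithm does so in time $\mathrm{poly}(L,H)$.*

**Proof:** Take a 3-CNF formula with $v$ variables and $m=O(v^3)$ clauses, numbered from $0$. Split the variables into $k$ blocks of nearly equal size, and let $n=\max(m,2^{\lceil v/k\rceil})$. Identify the assignments to a block with integers below $n$.

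There are $k+1$ registers. Register $0$ holds a clause number, and register $i\ge1$ holds an assignment to block $i$. The hidden state records only *one* register. It is either *dead* or a pair $(i,x)$, where $x\in\{0,\dots,n-1\}$ or $x$ is blank. Initially $i$ is uniform and $x$ is blank.

An action consists of a clause $j$ and assignments to the at most three blocks that it meets, chosen so as to satisfy it. The action *claims* these values for the corresponding registers and writes them back. It also claims $j$ for register $0$ and writes $j+1\bmod m$ there.

In state $(i,x)$, a claim of $u$ for register $i$ kills with probability $(x-u)^2/n^2$, or with probability $0$ if $x$ is blank. If the process survives, $x$ is overwritten. Claims about other registers have no effect. After each step survived, with probability $1/(2m)$ the process restarts from the initial distribution. The signal reveals only deaths and restarts. The reward is $1$ for each step survived.

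Consider the functions on states that, for each $i$, agree with a quadratic polynomial in $x$ on the nonblank values. They form a space of dimension at most $4(k+1)+1$. This space contains the all-ones vector and is preserved by every $\mu_{a,\omega}$. So the rank is at most $4k+5$.

If the formula is satisfiable, cycling through the clauses with a satisfying assignment never kills the process, and $V^*=H$.

Otherwise, fix a deterministic policy. After a restart, its next $m$ actions are determined, as long as no death or restart occurs. One of them must contradict the value last written to some register, or else they would satisfy all clauses consistently. With probability at least $1/2$, no restart comes before the first such action. With probability $1/(k+1)$, that register is the hidden one. So each period between restarts kills with probability at least $1/(2(k+1)n^2)$. A period has expected length at most $2m$, and hence

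$$V^*\le4m(k+1)n^2.$$

Take $H=40m(k+1)n^2$, so that $V^*=H$ or $V^*\le H/10$. We have $LH\le(kn)^{O(1)}$. For fixed $k=\lfloor(r-5)/4\rfloor$, time $(LH)^{cr}$ is $2^{O(cv)}$, with an absolute constant in the exponent. This contradicts ETH for small $c$. For $k=\lceil\sqrt v\rceil$, the rank is $O(\log|S|)$ and polynomial time is $2^{O(\sqrt v)}$, again a contradiction. □
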